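# The Worst-Case Trade-off Between Accuracy and the Algorithm-Specific Region of Disagreement under a Known Distribution

Claude

*Autonomous unpublished manuscript*

## 1 Definitions

The setting is realizable PAC learning. A concept space $\mathbb C$ of $\{0,1\}$-valued classifiers has VC dimension at most $d$. An algorithm receives $n$ i.i.d. points from $\mathcal D$, labeled by a target $f\in\mathbb C$, and $er(h)=\mathbb P(h\ne f)$. The letters $c,C$ denote positive universal constants, which may change from line to line.

Hanneke (2009) proves that, with probability $1-\delta$, every consistent $h\in\mathbb C$ satisfies
$$er(h)\le \frac{24}{n}\Big(d\ln(880\,\theta_f)+\ln\frac{12}{\delta}\Big),\tag{1}$$
where $\theta_f$ is the disagreement coefficient. He then proposes computing $\theta_f$ only within a set $\mathbb C_f$ of likely outputs of a particular algorithm. His examples have coefficient at most $\pi\sqrt d$ (homogeneous linear separators on the sphere) and at most $d$ (Closure on rectangles). It is now known that some algorithm always achieves
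$$er(h)\le C\,\frac{d+\ln(1/\delta)}{n}\tag{2}$$
(Hanneke, 2016a). We ask how small the choice of algorithm can make the region of disagreement, and whether the algorithm-specific form of (1) can always reach (2).

We fix $\delta=1/10$ and $r_n=(d+\ln 10)/n$. Algorithms may be randomized, may output classifiers outside $\mathbb C$, and **may know $\mathcal D$**.

**Definition 1.** Sets of classifiers $\mathbb C_f\ni f$ are *output sets* for an algorithm if, for every target $f$, its output lies in $\mathbb C_f$ with probability at least $9/10$. Let $R_f=DIS(\mathbb C_f)$ be the set of points at which some member of $\mathbb C_f$ differs from $f$. Using outer probabilities, define
$$\varepsilon=\sup_f\sup_{h\in\mathbb C_f}er(h),\qquad \Delta=\sup_f\mathbb P(R_f),\qquad 
\theta=\sup_f\sup_{r>r_n}\frac{\mathbb P(DIS(\{h\in\mathbb C_f:er(h)\le r\}))}{r}.$$

Thus $\theta$ is the algorithm-specific coefficient. Requiring $f\in\mathbb C_f$ changes it by at most $1$. Directly from the definition,
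$$\Delta/\max\{\varepsilon,r_n\}\le\theta\le\Delta/r_n.\tag{3}$$

Suppose we require $\varepsilon\le Kd/n$, where $C\le K\le\sqrt d$ and $n$ is large in terms of $d$ and $K$. We show that the least achievable $\Delta$, in the worst case over $\mathbb C$ and $\mathcal D$, is
$$\frac{Kd}{n}\,\exp\Big(\Theta\Big(\frac d{K^2}\Big)\Big)$$
up to constant factors. One consequence is that, in the worst case, no choice of algorithm brings (1) below order $d^{4/3}/n$.

## 2 Lower Bounds for Any Algorithm

We begin with Hanneke's own example, which supplies the endpoint $K=\sqrt d$.

**Theorem 1.** *Let $\mathbb C$ be the homogeneous linear separators in $\mathbb R^d$, $d\ge3$, and let $\mathcal D$ be uniform on the unit sphere. Any output sets of any algorithm have $\Delta\ge c\min\{1,d^{3/2}/n\}$.*

*Proof.* We may assume $n\ge d$, since extra examples can be ignored. Index targets by unit normals $w$. We may also assume that $\{(w,x):x\in R_w\}$ is measurable. Indeed, round $w$ to a point $\tilde w$ of a fine finite net, and use a measurable hull of $R_{\tilde w}$ together with $\{f_w\neq f_{\tilde w}\}$. The cost in confidence and in $\Delta$ is arbitrarily small.

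Draw $w$ uniformly, draw the sample, and draw $w'$ independently from the posterior. The sample cuts the sphere into at most $2(en/(d-1))^{d-1}$ cells, and a cap of angular radius $r$ has measure at most $r^{d-1}/2$. For $r=(d-1)/(10en)$, the angle $\phi$ between $w$ and $w'$ therefore satisfies $\mathbb P(\phi\le r)\le10^{-(d-1)}\le0.01$.

Let $t$ be independent and uniform on $(0,b)$, where $b=\min\{\sin(r/2),d^{-1/2}\}$. When $\phi>r$, choose $x$ uniformly among unit vectors with $\langle x,w\rangle=t$ and $\langle x,w'\rangle=-t$. Such vectors exist, because the required projection onto the plane of $w,w'$ has norm $t/\sin(\phi/2)\le1$.

With probability at least $3/4$, we have $\phi>r$, and the output agrees with $f_w$ off $R_w$ and with $f_{w'}$ off $R_{w'}$. Then $x\in R_w\cup R_{w'}$.

The construction is rotation invariant, and under $\mathcal D$ the density of $\langle x,w\rangle$ is at least $\sqrt d/8$ on $(0,b)$. Hence $\mathbb P(\phi>r,\ x\in R_w)\le 8\Delta/(b\sqrt d)$, and likewise for $w'$. This gives $\Delta\ge b\sqrt d/22$. ∎

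By (3), for $n\ge d^{3/2}$, no algorithm with $\varepsilon=O(d/n)$ improves the coefficient $\pi\sqrt d$ by more than a constant factor. For other concept spaces, accuracy is far more expensive.

**Theorem 2.** *For every $d\ge3$ and $1\le K\le\sqrt d$, there is a concept space of VC dimension at most $d$ with the following property. For every sufficiently large $n$, there is a distribution under which any output sets of any algorithm with $\varepsilon\le Kd/n$ satisfy*
$$\Delta\ge c\,\frac{Kd}{n}\,e^{cd/K^2}\qquad\text{and}\qquad\theta\ge c\,e^{cd/K^2}.$$

Informally, a concept is a point of hyperbolic $k$-space, and it labels positive the hyperplanes passing within $k^{-1/2}$ of it. Moving the point by $r$ changes its distance to a typical hyperplane by about $r/\sqrt k$, and to one facing the motion by about $r$. Hyperplanes at distance $r$ are $e^{\Omega(kr^2)}$ times more numerous, so an accurate algorithm must scatter its false positives widely.

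Lemma 1 makes this calculation in a continuous model. Using it requires a prior that is invariant under the motions, which we obtain from an arithmetic quotient. Lemma 2 shows that the quotient, randomly thinned, has VC dimension $O(k)$.

Write $x=(x_0,\bar x)\in\mathbb R\times\mathbb R^k$, $Q(x)=|\bar x|^2-x_0^2$, and $u(x)=\bar x/|\bar x|$. Put
$$V=\{x:\ |x_0|\le k^{-1/2},\ 1\le Q(x)\le2\},\qquad B=\{|x|<3\},\qquad B'=\{|x|<4\}.$$
Let $\lambda$ be Lebesgue measure scaled so that $\lambda(V)=1$. Comparing slices gives $\lambda(B')\le C^k$. Let $\sigma$ be the uniform distribution on the unit sphere of $\mathbb R^k$. Then
$$d\lambda\ \propto\ (Q+x_0^2)^{(k-2)/2}\,dx_0\,dQ\,d\sigma(u).\tag{4}$$
For a unit vector $y$ and a small $r>0$, define
$$b_y(x)=\big(x_0\cosh r+\langle\bar x,y\rangle\sinh r,\ \ \bar x+(x_0\sinh r+(\cosh r-1)\langle\bar x,y\rangle)\,y\big).$$
This map preserves $Q$ and $\lambda$, and its inverse is $b_{-y}$. For the parameters below, $b_yV\subset B$ and $b_y^{-1}B\subset B'$.

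Let $\Pi$ be a Poisson process of intensity $s\lambda$. Let $S$ retain each of its points independently with probability $p$, and let $y\sim\sigma$ be independent. Label $x$ by $\mathbb 1[x\in b_yV]$. The possible labelings of $S$ partition the sphere of $y$'s into *cells*.

**Lemma 1.** *There are universal $c_0,C_0>0$ such that the following holds. Suppose $8/\sqrt k\le r\le c_0$, $s=C_0^k$, and $sp\le200c_0k/r$. Put $\beta=4e^{-kr^2/256}$. Then there is a bounded weight $\omega(y,S,x)\ge0$, depending on $S$ only through $S\cap B$ and vanishing unless $x\in V\setminus b_yV$, such that*

1. $\mathbb E\,\lambda(V\setminus b_yV)\le0.01$;
2. $\mathbb E\,\big|\sum_{x\in\Pi}\omega(y,S,x)-1\big|\le0.01$;
3. $\mathbb E\sum_{x\in\Pi\cap V}\sum_{\text{cells }Y}\big(\int_Y(\omega(y,S,x)-1/s)\,d\sigma(y)\big)_+\le0.01$;
4. $\mathbb E\sum_{x\in\Pi}\big(\mathbb E[\omega(y,b_yS,b_yx)\mid\Pi]\big)^2\le3\beta/s$.

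*Moreover, $\omega$ is a continuous function of $(y,S\cap B,x)$ times the indicator of $\{x\in V,\ \langle u(x),y\rangle\ge1/2\}$.*

*Proof.* We choose $c_0$ small, which forces $k$ to be large, and then $C_0$ large.

*The labels carry little information.* A point is always labeled $0$ unless $1\le Q\le2$ and $|x_0|\le1$. For the remaining points, $|\bar x|\le2$. Put $t=\sqrt k\,x_0$ and $a=1/\cosh r$. The label is $1$ exactly when
$$\big|t-\sqrt k\,|\bar x|\langle u,y\rangle\tanh r\big|\le a.$$
Since $\sigma(|\langle u,y\rangle|\ge z)\le2e^{-kz^2/2}$, the label differs from $\mathbb 1[|t|\le a]$ with probability $\tau(x)\le2e^{-(|t|-a)^2/(8r^2)}$.

The density (4) lies between $Q^{(k-2)/2}$ and $Q^{(k-2)/2}e^{t^2/2}$. Integrating over these points,
$$\int\sqrt\tau\,d\lambda\le\int_{\mathbb R}\exp\Big(\frac{t^2}2-\frac{(|t|-a)^2}{16r^2}\Big)dt\le Cr.$$
Together with $\lambda(V\cap\{|t|>a\})\le r^2$, this proves (i). The binary entropy of $\tau$ is at most $2\sqrt\tau$, so
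$$\mathbb E\ln\frac1{\sigma(\text{cell of }y)}=H(\text{labels}\mid S)\le sp\cdot Cr\le Cc_0k.$$

*Constructing the weight.* Talagrand's transportation inequality on the sphere (Otto and Villani, 2000) says that any distribution $\nu$ has a coupling with $\sigma$ of mean squared distance at most $2\,\mathrm{KL}(\nu\|\sigma)/(k-2)$. Apply it to $\sigma$ conditioned on each cell, choosing the couplings measurably (Villani, 2009, Corollary 5.22). We obtain a unit vector $u_0$ that is uniform given $S$ and the labels, with $\mathbb E|u_0-y|^2\le Cc_0$.

Draw $u$ uniformly from the cap $\{|u-u_0|\le1/4\}$, whose measure is at least $9^{-k}$. Let $\psi(u\mid S,y)$ be its density with respect to $\sigma$. Then:

- $\psi\le9^k$;
- for every $u$, the average of $\psi(u\mid S,\cdot)$ over each cell of positive measure is $1$;
- $\mathbb P(\langle u,y\rangle<1/2)\le Cc_0$.

Averaging $\psi$ over simultaneous rotations of $(u,S,y)$ preserves these properties, so we take it to be rotation invariant. Define
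$$\omega(y,S,x)=\tfrac1s\,\psi(u(x)\mid S,y)\,\mathbb 1[x\in V,\ \langle u(x),y\rangle\ge\tfrac12].$$
If $\omega>0$, then $x'=b_y^{-1}x$ satisfies
$$x'_0=x_0\cosh r-\sqrt{Q+x_0^2}\,\langle u,y\rangle\sinh r\le2k^{-1/2}-r/2\le-r/4,\tag{5}$$
so $x\notin b_yV$. The left side of (iii) is zero.

Given $(S,y)$, the sum of $\omega$ over $\Pi\setminus S$ has mean $(1-p)\,\mathbb P(\langle u,y\rangle\ge\frac12\mid S,y)$ and variance at most $9^k/s$. The sum over $S$ has expectation at most $9^kp$. As $sp\le k^{3/2}$, (ii) follows with room to spare.

*The weight is spread out when seen from the target.* Let $\mu(x')=\mathbb E\,\omega(y,S,b_yx')$. The measure $s\mu\,d\lambda$ arises as follows. Draw $(x_0,Q)$ from its distribution under $\lambda|_V$, draw $(S,y,u)$ independently, discard the outcome unless $\langle u,y\rangle\ge1/2$, and output $x'=b_y^{-1}x$. This measure is rotation invariant and has mass at most $1$.

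In the normalization of (4), $(x_0,Q)$ has density at most $e^{1/2}Q^{(k-2)/2}$. By the formula in (5), $\partial x'_0/\partial x_0\ge1/2$. So $(x'_0,Q)$ has density at most $4Q^{(k-2)/2}$. Dividing by (4), and using $|x'_0|\ge r/4$ and $Q\le2$,
$$s\mu\le4(1+r^2/32)^{-(k-2)/2}\le\beta\quad\text{a.e.}$$

Expand the square in (iv) using two independent directions and two conditionally independent thinnings $S,S'$ of $\Pi$. Mecke's formula turns the sum into an integral against $s\,d\lambda(x)$, with $x$ added to $\Pi$. Within $B'$, the pair $(S,S')$ can be coupled to equal two independent Poisson processes, except with probability $2sp^2\lambda(B')+2p$. The left side of (iv) is therefore at most
$$s\int\mu^2d\lambda+s\lambda(B')\,\frac{81^k}{s^2}\,\big(2sp^2\lambda(B')+2p\big)\le\frac\beta s+\frac{C^k}{s^2}\le\frac{2\beta}s .$$

Finally, approximate $\psi$ by a continuous function with the same bounds, making $\mathbb E\sum_{x\in\Pi}|\omega-\omega_{\rm new}|$ as small as we wish. The slack in (ii)–(iv) absorbs the change. ∎

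We now build the concept space. Let $G$ be the group of real matrices of determinant $1$ that preserve $Q$. Let $\Gamma$ be its integer matrices, and let $\Gamma_q$ be the finite-index subgroup of those congruent to the identity modulo $q$. The quotient $\Gamma\backslash G$ carries a right-$G$-invariant probability measure (Borel and Harish-Chandra, 1962), and hence so does $\Gamma_q\backslash G$. A *random* $g$ is one drawn from the latter. Fix a compact $\mathcal K\subset G$ such that $\Gamma\mathcal K$ has measure at least $0.99$ in $\Gamma\backslash G$.

Let $M$ be a large integer, and let $q$ be a prime that is sufficiently large in terms of $M$. The *position* of $v\in\mathbb Z^{k+1}$ seen from $g$ is $g^{-1}v/M$. Let $\mathcal X$ contain each element of $(\mathbb Z/q)^{k+1}$ independently with probability $s/(M^{k+1}\mathrm{vol}\,V)$. Define
$$P_g=\{v\in\mathbb Z^{k+1}\cap MgV:\ v\bmod q\in\mathcal X\},$$
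and let $f_g$ be the indicator of $P_g\bmod q$ on $\mathcal X$.

Call a set of integer vectors *irredundant* if none of them lies in the group generated by the others. Put $j=\lceil4\log_2s\rceil+2k+8=O(k)$. Call $g$ *good* if $g\in\Gamma\mathcal K$ and $P_g$ has no irredundant subset of size $2j$. Both $f_g$ and goodness depend only on $\Gamma_qg$. Set $\mathbb C=\{f_g:g\text{ good}\}$.

**Lemma 2.** *For every $\mathcal X$, the space $\mathbb C$ has VC dimension at most $40j$. For large $M$, a random $g$ is good with probability at least $0.98$ over $g$ and $\mathcal X$.*

*Proof.* Let $U=\mathbb Z^{k+1}\cap M\mathcal KV$, a finite set that does not depend on $q$. A shattered set is labeled entirely $1$ by some good $\gamma_0g_0$, with $\gamma_0\in\Gamma$ and $g_0\in\mathcal K$. It therefore has the form $\gamma_0W\bmod q$, where $W\subset U$ has no irredundant subset of size $2j$.

Consider another concept, indexed by $\gamma_1g_1$, and put $\gamma=\gamma_1^{-1}\gamma_0$. Its positive set $W_+\subset W$ consists of those $w$ for which $\gamma w\equiv w'\pmod q$ for some integer vector $w'\in Mg_1V$. Let $L$ be the group generated by $W_+$.

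The integer relations among $W_+$ are generated by relations whose coefficients are bounded in terms of $U$. Each such relation holds among the $w'$ modulo $q$, and hence exactly, since $q$ is large. So $w\mapsto w'$ extends to a homomorphism $\varphi:L\to\mathbb Z^{k+1}$ with $\varphi(w)\equiv\gamma w$.

For $w\in W\cap L$, the vector $\varphi(w)$ is bounded in terms of $U$. The congruence $Q(\varphi(w))\equiv Q(w)$ is thus an equality, and $Q(\varphi(w))\in[M^2,2M^2]$. Consequently
$$W_+=\{w\in W\cap L:\ |(g_1^{-1}\varphi(w))_0|\le Mk^{-1/2}\}.$$
This is the intersection of $W$ with a subgroup and two halfspaces. Any set shattered by subgroups is irredundant, so each of the three families has VC dimension at most $2j$ on $W$. If $|W|\ge2j$, Sauer's lemma gives $2^{|W|}\le(e|W|/2j)^{6j}$, whence $|W|\le40j$.

For the second claim, fix $g\in\mathcal K$ and draw $2j$ independent uniform points of $\mathbb Z^{k+1}\cap MgV$. If they are irredundant, the first $j$ generate a group of index at least $2^j$, possibly infinite. Fix a number $T$. There are two cases.

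- *The index is infinite or has a prime factor exceeding $T$.* Then the determinants of two disjoint blocks of $k+1$ of these $j$ points have a common prime factor exceeding $T$. For two coprime integer polynomials, the upper density of integer points where this happens tends to $0$ as $T\to\infty$ (Ekedahl, 1991; Poonen, 2003). Our points have bounded density relative to uniform points in a box, so this case is negligible as $M\to\infty$ and then $T\to\infty$.
- *Otherwise.* The $j$ points lie in a subgroup of some index $i\in[2^j,2^jT]$. There are at most $i^{k+2}$ subgroups of index $i$, since each is the kernel of a map to one of at most $i$ abelian groups of order $i$. Each contains the $j$ points with probability tending to $i^{-j}$. The total is at most $\sum_{i\ge2^j}i^{k+2-j}\le2^{-j^2/2}$.

Since $\mathbb E|P_g|\to s$, the expected number of irredundant $2j$-subsets of $P_g$ has limit superior at most $s^{2j}2^{-j^2/2}<0.01$. The probability that $g$ is good depends only on $\Gamma g$, so integrating over $g$ finishes the proof. ∎

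*Proof of Theorem 2.* By (3), it suffices to bound $\Delta$. If $K>c_1\sqrt d$, for a small constant $c_1$, the exponential factor is bounded and Theorem 1 applies. Otherwise, take the largest $k$ with $40j\le d$, so that $k\ge cd$. Put
$$r=\frac{c_0k}{Kd},\qquad p=1-e^{-200Kd/s}.$$
Lemma 1 applies when $c_1$ is small enough, and $kr^2\ge cd/K^2$.

Consider a game on $\mathcal X$. The learner sees a labeled subset $S$ that contains each point independently with probability $p$. It *succeeds* if its output $h$ errs on at most $s/100$ points, all within a set $R_f$ fixed in advance.

We claim that, for some $M$ and $\mathcal X$, success with probability $0.89$ for every $f\in\mathbb C$ requires
$$\max_f|R_f|>s/(16\beta).\tag{6}$$
Suppose not, and choose for each $M$ and $\mathcal X$ a learner violating (6).

Draw $\mathcal X$ and $S$, and independently a random $g$ and $y\sim\sigma$. Use the target $f=f_{g'}$, where $g'=gb_y$. By invariance, $g'$ is also random and is independent of $y$. Let $E$ be the event that $g\in\Gamma\mathcal K$, that $g'$ is good, and that the learner succeeds. Lemma 2 gives $\mathbb P(E)\ge0.86$.

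Seen from any point of $\Gamma\mathcal K$, integer vectors with positions in $B'$ have distinct residues. As $M\to\infty$, the positions of $(\mathcal X,S)$ in $B'$ therefore converge in distribution to $(\Pi,S)$ in $B'$. After integration over $y$, the quantities in Lemma 1 are almost surely continuous functions of this configuration, and they grow at most linearly in its size. Their bounds thus transfer with an additive $o(1)$.

When $g\in\Gamma\mathcal K$, give each $x\in\mathcal X$ the weight $\omega_x$ computed from positions seen from $g$. Otherwise set all weights to zero. A point of positive weight has $f(x)=0$. On $E$, such a point has $h(x)=0$ or lies in $R_f$. Hence, by (ii),
$$0.85-o(1)\le\mathbb E\sum_{x:\,h(x)=0}\omega_x\;+\;\mathbb E\Big[\mathbb 1_E\sum_{x\in R_f}\omega_x\Big].\tag{7}$$

Given $g,\mathcal X,S$ and the learner's coins, $h$ depends on $y$ only through its cell. By (iii), the first term of (7) is at most $0.01+o(1)+\mathbb E N/s$. Here $N$ counts the points with position in $V$ and $h(x)=0$, and $N=0$ if $g\notin\Gamma\mathcal K$.

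On $E$, each counted point either has position in $V\setminus b_yV$ or is one of at most $s/100$ errors. By (i), these contribute at most $0.02+o(1)$. Off $E$, bounding $N$ by the number of positions in $V$ gives a contribution of at most $0.14+s^{-1/2}+o(1)$. So the first term of (7) is at most $0.18+o(1)$.

For the second term, condition on $(g',\mathcal X)$, which determines $R_f$. Positions seen from $g$ are obtained by applying $b_y$ to positions seen from $g'$. By Cauchy–Schwarz and (iv), this term is at most
$$\sqrt{s/(16\beta)}\,\sqrt{3\beta/s+o(1)}\le0.44+o(1).$$
These two bounds contradict (7) for large $M$, proving the claim.

Fix such an $\mathcal X$. For large $n$, give each of its points mass $100Kd/(ns)$, and put the remaining mass on an extra point that every concept labels $0$. A sample of size $\mathrm{Poisson}(2n)$ contains each point of $\mathcal X$ independently with probability $p$. Given the set of points it contains, their multiplicities and order can be simulated. It has at least $n$ examples with probability at least $0.99$.

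An algorithm with $\varepsilon\le Kd/n$ therefore yields a learner for the game that succeeds with probability at least $0.89$. By (6),
$$\Delta\ge\frac{100Kd}{ns}\cdot\frac{s}{16\beta}\ge\frac{Kd}{n}\,e^{kr^2/256}.\qquad∎$$

The distribution in Theorem 2 depends on $n$, and the proof gives no explicit bound on how large $n$ must be.

## 3 An Algorithm That Matches the Lower Bounds

**Theorem 3.** *Let $\mathbb C$ have VC dimension at most $d$, where $d\ge1$. For every $\mathcal D$, every $n$, and every $1\le K\le\sqrt d$, there is an improper algorithm, depending on $\mathcal D$, with output sets satisfying*
$$\varepsilon\le C\,\frac{Kd}n\qquad\text{and}\qquad\Delta\le C\,\frac{Kd}{n}\,e^{Cd/K^2}.$$

It is enough to treat finite $\mathbb C$ with failure probability $0.08$. Indeed, a VC class has a finite $1/(100n)$-cover under $\mathcal D$ (Dudley, 1978). With probability $0.99$, the target labels the sample as its nearest cover element does, and we add the set where the two differ to $R_f$.

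Merging indistinguishable points then makes the instance space finite. We put its null points in every $R_f$. Below, $\|\cdot\|$ is the norm of $L^2(\mathcal D)$, so $er(h)=\|h-f\|^2$.

We first construct a learner that has optimal mean squared error and is Lipschitz in its labels.

**Lemma 3.** *There is a universal $\kappa$ such that, for every $m$ and every $m$-tuple $Z$ of instances, there is a map $A_Z$ from $\{0,1\}^m$ to $[0,1]$-valued functions satisfying*
$$\|A_Z(Y)-A_Z(Y')\|^2\le\frac\kappa m|Y-Y'|^2,\qquad\mathbb E_{Z\sim\mathcal D^m}\|A_Z(f(Z))-f\|^2\le\frac{\kappa d}m\quad(f\in\mathbb C).$$

*Proof.* Hanneke (2016a) gives a deterministic learner whose error from $i$ examples exceeds $C_1(d+t)/i$ with probability at most $e^{-t}$, for all $t>0$. Here $C_1\ge1$ is universal. Put $\alpha=1/(8C_1)$.

Let $I$ be a uniformly random subset of $[m]$, and let $e_f$ be the error of this learner on the subsample $Z_I$ labeled by $f$. Define
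$$W_f(Z)=\ln\mathbb E_I\,e^{\alpha me_f}\ge0.$$
When $|I|\ge m/4$, integrating the tail gives $\mathbb E_Ze^{\alpha me_f}\le2e^{d/2}$. Also $\mathbb P(|I|<m/4)\le e^{-m/8}$. By Jensen's inequality, $\mathbb E_ZW_f\le\ln(1+2e^{d/2})\le2d$.

Suppose $f,g\in\mathbb C$ differ on $i$ entries of $Z$. With probability $2^{-i}$, the set $I$ avoids them all. The two outputs then coincide, so $\|f-g\|^2\le e_f+e_g$. Cauchy–Schwarz gives $2^{-i}e^{\alpha m\|f-g\|^2/2}\le e^{(W_f+W_g)/2}$, and hence
$$\alpha m\|f-g\|^2\le2|f(Z)-g(Z)|^2+W_f+W_g.$$

Let $(\mathbf e_f)$ be the standard basis of $\mathbb R^{\mathbb C}$. The last inequality says that
$$\big(\sqrt2f(Z),\ \sqrt{W_f}\,\mathbf e_f\big)\big/\sqrt{\alpha m}\ \longmapsto\ f$$
is $1$-Lipschitz. By Kirszbraun's theorem (Kirszbraun, 1934), it extends to a $1$-Lipschitz map on the whole Euclidean space. Let $A_Z(Y)$ be its value at $(\sqrt2Y,0)/\sqrt{\alpha m}$, clipped to $[0,1]$. Then $\|A_Z(f(Z))-f\|^2\le W_f/(\alpha m)$, and both claims hold with $\kappa=2/\alpha$. ∎

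*Proof of Theorem 3.* Round $K$ up to an integer. Assume $n\ge6K$, since otherwise the claim is trivial, and put $m=\lfloor n/(6K)\rfloor$. For any classifier $g$, let $\Phi_g=\mathbb E_ZA_Z(g(Z))$. Lemma 3 gives $\|\Phi_f-f\|^2\le CKd/n$.

*Estimating $\Phi_f$.* Use one sixth of the data to obtain a classifier $g$ with $\mathbb E\,er(g)\le Cd/n$. Take $K$ blocks $Z_i$ of size $m$ from another sixth, and form
$$\Phi_g+\frac1K\sum_{i=1}^K\big(A_{Z_i}(f(Z_i))-A_{Z_i}(g(Z_i))\big).$$
Given $g$, this has mean $\Phi_f$, and its variance is at most $\kappa\,er(g)/K$ by the Lipschitz property. Clip it to $[0,1]$ and call the result $U_1$. The function $v(z)=\mathbb E(U_1(z)-\Phi_f(z))^2$ satisfies
$$\int v\,d\mathcal D\le Cd/(Kn).$$

Use the remaining data for two independent copies $U_2,U_3$. Let $U$ be the pointwise median of the three, and put $\xi=U-\Phi_f$. At each point, two of the three deviations are at least $|\xi|$ in absolute value. Thus $\xi^4\le\sum_{i<i'}(U_i-\Phi_f)^2(U_{i'}-\Phi_f)^2$, and pointwise
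$$\mathbb E\xi^4\le3v^2,\qquad\mathbb E\xi^2\le2v.\tag{8}$$

*The output.* For a $[0,1]$-valued function $\eta$, let $\mathbb E_\eta$ average over $Z\sim\mathcal D^m$ and independent labels $Y_i\sim\mathrm{Bernoulli}(\eta(Z_i))$. Lemma 3 gives
$$\mathbb E_\eta\|A_Z(Y)-f\|^2\le\frac{2\kappa d}m+2\kappa\int|\eta-f|\,d\mathcal D.\tag{9}$$
Set $\hat\eta=\sin^2(\pi U/2)$ and output
$$h(x)=\mathbb 1\big[\mathbb E_{\hat\eta}A_Z(Y)(x)\ge1/2\big].$$
We have $|\hat\eta-f|\le(\pi^2/4)|U-f|^2$ and $\mathbb E\|U-f\|^2\le CKd/n$. Since $er(h)\le4\,\mathbb E_{\hat\eta}\|A_Z(Y)-f\|^2$, (9) and Markov's inequality give $er(h)\le CKd/n$ with probability $0.96$.

*Confining the errors.* Put $a=\sin^2(\pi\Phi_f/2)$ and $\eta_f=(1-v)a+v/2$. These functions do not depend on the sample. By Taylor's theorem and concavity, respectively,
$$|\hat\eta-\eta_f|\le\pi\sqrt{a(1-a)}\,|\xi|+\tfrac{\pi^2}4\xi^2+\tfrac v2,\qquad\eta_f(1-\eta_f)\ge\max\{a(1-a),\ v/4\}.$$
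Let $\chi=\int(\hat\eta-\eta_f)^2/(\eta_f(1-\eta_f))\,d\mathcal D$, with $0/0=0$. By (8), $\mathbb E\chi\le C\int v\,d\mathcal D$. Hence $m\chi\le C_2d/K^2$ with probability $0.96$, for a universal $C_2$.

The likelihood ratio of $(Z,Y)$ under $\hat\eta$ against $\eta_f$ has second moment $(1+\chi)^m\le e^{m\chi}$ under $\eta_f$. If $h(x)\ne f(x)$, Cauchy–Schwarz gives
$$\tfrac14\le\big(\mathbb E_{\hat\eta}|A_Z(Y)(x)-f(x)|\big)^2\le e^{m\chi}\,\mathbb E_{\eta_f}|A_Z(Y)(x)-f(x)|^2.$$
So, with probability $0.96$, every error of $h$ lies in the fixed set
$$R=\big\{x:\ \mathbb E_{\eta_f}|A_Z(Y)(x)-f(x)|^2\ge\tfrac14e^{-C_2d/K^2}\big\}.$$
Since $\int|\eta_f-f|\,d\mathcal D\le CKd/n$, (9) and Markov's inequality give $\mathbb P(R)\le C(Kd/n)e^{C_2d/K^2}$. Take $\mathbb C_f$ to be the classifiers that agree with $f$ off $R$ and have error at most $CKd/n$. ∎

Correcting $h$ on the training points makes it consistent and only removes errors. Combining the theorems through (3) gives the following.

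**Corollary 1.** *Let $d$ be sufficiently large, and allow improper algorithms that know $\mathcal D$.*

1. *Every $\mathbb C$ and $\mathcal D$ admit an algorithm with $\theta\le C\sqrt d$ and $\varepsilon\le\Delta\le Cd^{3/2}/n$. For $n\ge d^{3/2}$, this order of $\Delta$ is optimal in the worst case.*
2. *At accuracy $\varepsilon\le Kd/n$, for a sufficiently large constant $K$, the least achievable $\theta$ is $2^{\Theta(d)}$ in the worst case, for large $n$.*
3. *The least achievable value of $\max\{\varepsilon,\ (d\ln\theta)/n\}$ is $\Theta(d^{4/3}/n)$ in the worst case, for large $n$.*

*Proof.* For the first claim, use Theorem 1, and Theorem 3 with $K=\sqrt d$. For the other two, use Theorems 2 and 3 with $K$ constant and with $K=d^{1/3}$, respectively. ∎

Suppose an algorithm's output, with probability $9/10$, both lies in $\mathbb C_f$ and obeys a bound of the form (1). Discarding the members of $\mathbb C_f$ that violate the bound does not increase $\theta$, and the bound then dominates both quantities in the third claim. The algorithm-specific method therefore misses the optimal rate (2) by a factor of order at least $d^{1/3}$ on some problems, whichever algorithm is used. This contrasts with intersection-closed spaces, where Closure attains (2) (Darnstädt, 2015; Hanneke, 2016b).

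The closest other work concerns replicable learning. Larsen, Mathiasen, Pabbaraju, and Svendsen (2026) prove a sample complexity lower bound of nearly $(\log|\mathbb C|)^{3/2}$. Zhang (2026) attains that exponent for finite classes with a known marginal, using control variates, the device also used above to estimate $\Phi_f$. Those results anticipate the exponent $3/2$ at the endpoint $K=\sqrt d$. Applying them to a cover of a VC class introduces factors of $\log n$, which Lemma 3 avoids. Our lower bounds make no replicability assumption, and we know of no earlier determination of the trade-off for $K\ll\sqrt d$.

Theorem 3 uses both knowledge of $\mathcal D$ and improper outputs, and it makes no claim of computational efficiency. The lower bounds apply whether or not an algorithm uses either freedom.

## Bibliography

- Borel, A. and Harish-Chandra (1962). Arithmetic subgroups of algebraic groups. *Annals of Mathematics*, **75**, 485–535.
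- Darnstädt, M. (2015). The optimal PAC bound for intersection-closed concept classes. *Information Processing Letters*, **115**, 458–461.
- Dudley, R. M. (1978). Central limit theorems for empirical measures. *Annals of Probability*, **6**, 899–929.
- Ekedahl, T. (1991). An infinite version of the Chinese remainder theorem. *Commentarii Mathematici Universitatis Sancti Pauli*, **40**, 53–59.
- Hanneke, S. (2009). A refined analysis of PAC learning via the disagreement coefficient: Working notes.
- Hanneke, S. (2016a). The optimal sample complexity of PAC learning. *Journal of Machine Learning Research*, **17**(38), 1–15.
- Hanneke, S. (2016b). Refined error bounds for several learning algorithms. *Journal of Machine Learning Research*, **17**(135), 1–55.
- Kirszbraun, M. D. (1934). Über die zusammenziehende und Lipschitzsche Transformationen. *Fundamenta Mathematicae*, **22**, 77–108.
- Larsen, K. G., Mathiasen, M. E., Pabbaraju, C., and Svendsen, C. (2026). The sample complexity of replicable realizable PAC learning. arXiv:2602.19552.
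- Otto, F. and Villani, C. (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *Journal of Functional Analysis*, **173**, 361–400.
- Poonen, B. (2003). Squarefree values of multivariable polynomials. *Duke Mathematical Journal*, **118**, 353–373.
- Villani, C. (2009). *Optimal Transport: Old and New*. Springer.
- Zhang, G. (2026). Strictly replicable realizable learning: Unknown marginals, finite-class interpolation, and the cost of shared randomness. arXiv:2610.26944.
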